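\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Ll}{\mathbb{L}^2}
\newcommand{\Hh}{\mathbb{H}^1}
\newcommand{\HS}{\mathbb{H}^1(0,2\pi;\mathbb{S}^2)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\Rot}{Rot}

\begin{document}

\title[LLGEs: a short proof of approximate controllability]{Landau--Lifshitz--Gilbert equations on an interval: a short proof of approximate controllability by three modes, and a support theorem}
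\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the damped Landau--Lifshitz--Gilbert equations with exchange energy only, on an interval with Neumann boundary conditions. We give a short proof that three scalar controls, acting through the first two Neumann eigenfunctions, steer any sphere-valued $H^1$ state arbitrarily close in $L^2$ to any other, in any prescribed time. This theorem was stated by Biswas, Hausenblas and Mukherjee. The proof combines the Fourier synthesis of rotations used in magnetic resonance with one energy inequality. It needs no Lie brackets and no controllability of Galerkin approximations; the latter fails in the form originally stated. The same argument shows that, when the controls are replaced by Stratonovich white noises, every $L^2$ neighbourhood of every such state has positive probability at every positive time.
\end{abstract}

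\maketitle

\section{Introduction}

Below the Curie temperature, the state of a ferromagnetic wire $(0,2\pi)$ is described by its magnetization $\M(t,x)$, a vector in the unit sphere $\Sp\subset\Rr^3$. According to the Landau--Lifshitz--Gilbert equations (LLGEs), $\M$ precesses about the effective field and relaxes towards it. For the exchange energy $\frac12\int|\M_x|^2\,dx$ the effective field is $\M_{xx}$, and the two effects add up to
\[
F(\M):=\mu_1\,\M\times\M_{xx}-\mu_2\,\M\times(\M\times\M_{xx}).
\]
Throughout, $\mu_1\in\Rr$ and $\mu_2>0$ are fixed. We study the controlled system
\begin{equation}\label{llg}
\left\{
\begin{aligned}
&\M_t=F(\M)+\M\times\bv, && t\in(0,T],\ x\in(0,2\pi),\\
&\M_x(t,0)=\M_x(t,2\pi)=0, && t\in(0,T],\\
&\M(0)=\M_0\in\HS .
\end{aligned}
\right.
\end{equation}

Magnetic fields have been used as controls for small ellipsoidal samples by Alouges and Beauchard \cite{AB}, and for walls in nanowires by Carbou, Labb\'e and Tr\'elat \cite{CLT}. For controls localized in space, see Coron and Xiang \cite{CX} on the harmonic map heat flow, and Jiao and Tai \cite{JT} on the LLGEs on the two-dimensional torus. The control of \eqref{llg} through finitely many Fourier modes was proposed by Biswas, Hausenblas and Mukherjee \cite{BHM}, following the work of Agrachev and Sarychev \cite{AS} on fluids. Mukherjee, Fahim and Hausenblas \cite{MFH} recently developed the Lie bracket approach for the driftless system and the harmonic map heat flow. They list its extension to the LLGEs as an open direction.

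This article proves the two theorems of \cite{BHM} about the full equations: approximate controllability and the support theorem.

\subsection{Controllability of the deterministic LLGEs}
Let $e_1,e_2,e_3$ be the standard basis of $\Rr^3$. The eigenfunctions of the Neumann Laplacian on $(0,2\pi)$ are
\[
\varphi_k(x)=\cos(kx/2),\qquad k\in\mathbb N_0 .
\]
As in \cite{BHM}, we force the modes $\varphi_ke_j$ with $(k,j)\in\K^1:=\{(0,1),(0,2),(1,1)\}$. Thus
\begin{equation}\label{control}
\bv(t,x)=v_1(t)\,e_1+v_2(t)\,e_2+v_3(t)\,\varphi_1(x)e_1,\qquad v_1,v_2,v_3\in L^\infty(0,T).
\end{equation}
We write $\|\cdot\|$ for the norm of $\Ll:=L^2(0,2\pi;\Rr^3)$.

\begin{defi}
The system \eqref{llg} is \emph{time-$T$ globally $\Ll$-approximately controllable} if, for all $\M_0,\M_1\in\HS$ and $\eps>0$, some control gives $\|\M(T)-\M_1\|<\eps$.
\end{defi}

The main result is the following, stated in \cite[Theorem 1.4]{BHM}.

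\begin{thm}\label{main}
For every $T>0$, the system \eqref{llg} with controls \eqref{control} is time-$T$ globally $\Ll$-approximately controllable. The controls can be taken piecewise constant in time.
\end{thm}

The idea is as follows. Without the term $F(\M)$, the control rotates each vector $\M(x)$ separately. These rotations already take any state close to any other (Lemma \ref{rot}). We let the system evolve freely until time $T-\tau$, and perform the required rotations in the remaining time $\tau$. The energy inequality sees the control only through $\int_0^T\|\bv_x\|\,dt$, which does not depend on $\tau$. So $F(\M)$ stays bounded in $L^2(0,T;\Ll)$, and its effect during the last interval is $O(\sqrt\tau)$ (Lemma \ref{fast}).

\subsection{A support theorem for the stochastic LLGEs}
Let $h_1=e_1$, $h_2=e_2$, $h_3=\varphi_1e_1$, and let $h_4,\dots,h_d$ be finitely many further modes $\varphi_ke_j$, possibly none. Let $\beta_1,\dots,\beta_d$ be independent Brownian motions on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions. Consider the Stratonovich equation
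\begin{equation}\label{sllg}
d\M=F(\M)\,dt+\sum_{j=1}^d(\M\times h_j)\circ d\beta_j ,
\end{equation}
with the boundary and initial conditions of \eqref{llg}. The next result was stated in \cite[Theorem 1.6]{BHM}.

\begin{thm}\label{support}
Let $T>0$, $\eps>0$ and $\M_0,\M_1\in\HS$. Every solution of \eqref{sllg} with $\M(0)=\M_0$, in the sense of Section \ref{stochsol}, satisfies
\[
\PP\big(\|\M(T)-\M_1\|<\eps\big)>0 .
\]
\end{thm}

\subsection{Novelty and relation to earlier work}
The argument of \cite{BHM} writes \eqref{llg} in Fourier variables, computes iterated Lie brackets, applies the Chow--Rashevskii theorem to Galerkin approximations, and estimates the remaining modes. The proof in Section \ref{sec:control} uses none of these steps. It also needs no induction over a growing family of control spaces, and no continuous dependence of solutions on the data.

Two statements in \cite{BHM} need correction; the details are in Appendix \ref{app:obs}.
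\begin{enumerate}[(i)]
\item The Galerkin results \cite[Theorems 1.2 and 1.5]{BHM} are false as stated, because the origin is an equilibrium for every forcing. The first also fails on spheres, for short times. The proof of approximate controllability in \cite{BHM} relies on it, and we know of no earlier complete proof of Theorem \ref{main}.
\item The introduction of \cite{BHM} defines the $\varphi_k$ as the Neumann eigenfunctions, as we do, but its Fourier computations use only the functions $\cos kx$. These span the functions symmetric about $x=\pi$. With $\cos x$ in place of $\varphi_1$, Theorem \ref{main} holds for symmetric $\M_0,\M_1$ by the same proof, and is false for general data.
\end{enumerate}
Appendix \ref{app:obs} also shows that no two modes $\varphi_ke_j$ suffice in Theorem \ref{main}.

The ingredients of the proof have precedents. Lemma \ref{rot} is a form of the ensemble controllability of the Bloch equations, studied by Li and Khaneja \cite{LK} and by Beauchard, Coron and Rouchon \cite{BCR}. We prove it in full, by the Fourier synthesis method of Pryor and Khaneja \cite[Section III]{PK}. Large controls on short intervals are a standard device; see \cite{GHM} and, for bilinear equations, \cite{DN}. The rotating frame is the Doss--Sussmann transformation, applied to the LLGEs in \cite{GLT,BMM}. Girsanov's theorem is already used in \cite{BHM}, and changing the drift on a short final interval is familiar from irreducibility proofs such as \cite{PZ}. Our contribution is to combine these ideas through the energy inequality, which transfers a whole sequence of rotations to the LLGEs in one step, with or without noise.

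\section{Wellposedness of the LLGEs}

\subsection{Function spaces}
The inner product of $\Ll$ is $\lb\cdot,\cdot\rb$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. We put $\mathbb H^s=H^s(0,2\pi;\Rr^3)$, and $\Hh_0$ is the subspace of $\Hh$ with zero boundary values. The set $\HS$ consists of the $\Sp$-valued elements of $\Hh$. The Neumann Laplacian $\A=-\partial_{xx}$ has domain $D(\A)=\{\M\in\mathbb H^2:\M_x\in\Hh_0\}$.

We use two pointwise identities, the second of which requires $|\M|=1$:
\begin{equation}\label{ident}
F(\M)\cdot\M_{xx}=\mu_2|\M\times\M_{xx}|^2,\qquad
|F(\M)|^2=(\mu_1^2+\mu_2^2)\,|\M\times\M_{xx}|^2 .
\end{equation}

\subsection{The deterministic system}
A \emph{solution} of \eqref{llg} is an $\Sp$-valued map
\[
\M\in L^2(0,T;D(\A))\cap H^1(0,T;\Ll)
\]
that satisfies the equation almost everywhere and has $\M(0)=\M_0$. This is the class used in \cite{BHM}. Every element of this intersection lies in $C([0,T];\Hh)$, and $\|\M_x\|^2$ is absolutely continuous with derivative $-2\lb\M_t,\M_{xx}\rb$.

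\begin{prop}\label{wp}
For $\M_0\in\HS$ and $\bv\in L^2(0,T;\Ll)$, the system \eqref{llg} has exactly one solution.
\end{prop}

This fact is standard and is presupposed by the statement of Theorem \ref{main}; compare \cite{BGJ,BMM}. For completeness we recall the proof in Appendix \ref{app:wp}.

\subsection{The stochastic system}\label{stochsol}
Put $B_j\M=\M\times h_j$. A \emph{solution} of \eqref{sllg} is an adapted $\HS$-valued process, with paths almost surely in $C([0,T];\Hh)\cap L^2(0,T;D(\A))$, that satisfies in $\Ll$ the It\^o equation
\begin{equation}\label{ito}
d\M=\Big(F(\M)+\frac12\sum_jB_j^2\M\Big)dt+\sum_jB_j\M\,d\beta_j .
\end{equation}
We refer to \cite{BGJ,BMM} for the existence theory, from which we use no result.

The condition $\M\in L^2(0,T;D(\A))$ is no extra restriction. In the usual weak formulation one asks instead that $\M\times\M_{xx}\in L^2(0,T;\Ll)$ in the weak Neumann sense, that is, $J:=\M\times\M_x\in L^2(0,T;\Hh_0)$. Since $|\M|=1$ and $\M\in L^\infty(0,T;\Hh)$, this gives
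\begin{equation}\label{reg}
\M_x=J\times\M\in L^2(0,T;\Hh_0).
\end{equation}

\section{Controllability of the system \eqref{llg} by low mode forcing}\label{sec:control}

\subsection{Rotations generated by the control}
For $a\in\Rr^3$, let $\hat a$ be the skew-symmetric matrix $y\mapsto a\times y$. Then $\Rot(a):=e^{\hat a}$ is the rotation about $a$ through the angle $|a|$. We recall that
\begin{gather}
Q\Rot(a)Q^{-1}=\Rot(Qa)\quad\text{for }Q\in SO(3),\label{conj}\\
|\Rot(a)-\Rot(b)|\le|a-b|,\label{lip}\\
\big(\Rot(a_1/n)\cdots\Rot(a_q/n)\big)^n\to\Rot(a_1+\dots+a_q)\quad\text{as }n\to\infty.\label{prod}
\end{gather}
Indeed, \eqref{conj} holds because $Q$ preserves cross products, and \eqref{lip} follows from $e^{\hat a}-e^{\hat b}=\int_0^1e^{s\hat a}(\hat a-\hat b)e^{(1-s)\hat b}ds$. The product in parentheses in \eqref{prod} is $\Rot(\sum_j a_j/n)+O(n^{-2})$, and $|P^n-Q^n|\le n|P-Q|$ for rotations $P,Q$.

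Let $E=\operatorname{span}\{e_1,e_2,\varphi_1e_1\}$ be the space of control values. Let $G$ be the set of all finite products
\begin{equation}\label{word}
R(x)=\Rot(a_n(x))\cdots\Rot(a_1(x)),\qquad a_1,\dots,a_n\in E .
\end{equation}
This is a group under pointwise multiplication, and it acts on $\Ll$ by linear isometries.

\begin{lem}\label{rot}
For all $\N_0,\N_1\in\HS$ and $\eps>0$, there is $R\in G$ with $\|R\N_0-\N_1\|<\eps$.
\end{lem}

\begin{proof}
It suffices to treat $\N_0\equiv e_1$. Indeed, if $\|R_0e_1-\N_0\|<\eps/2$ and $\|R_1e_1-\N_1\|<\eps/2$, then $R=R_1R_0^{-1}$ works.

Identify the plane $e_1^\perp$ with $\mathbb C$, so that $e_2=1$ and $e_3=i$. On this plane $\Rot(\theta e_1)$ is multiplication by $e^{i\theta}$. For $c=re^{i\theta}\in\mathbb C$ and $k\in\mathbb Z$, formula \eqref{conj} therefore gives
\begin{equation}\label{harmonic}
\Rot\big(ce^{ik\varphi_1}\big)=\Rot\big((\theta+k\varphi_1)e_1\big)\,\Rot(re_2)\,\Rot\big(-(\theta+k\varphi_1)e_1\big)\in G .
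\end{equation}

In spherical coordinates, $\N_1=(\cos\alpha)e_1+(\sin\alpha)e^{i\gamma}$ with measurable functions $\alpha(x)\in[0,\pi]$ and $\gamma(x)\in[0,2\pi)$. Thus $\N_1=\Rot(b)e_1$, where $b=i\alpha e^{i\gamma}\in L^2(0,2\pi;\mathbb C)$.

The function $\varphi_1$ is injective with values in $[-1,1]$, so $e^{i\varphi_1}$ separates the points of $[0,2\pi]$. By the Stone--Weierstrass theorem, the finite sums $p=\sum_{k\in\mathbb Z}c_ke^{ik\varphi_1}$ are dense in $C([0,2\pi];\mathbb C)$, and hence in $L^2$. Choose one with $\|p-b\|<\eps$. Then $\|\Rot(p)e_1-\N_1\|<\eps$ by \eqref{lip}. The maps
\[
P_n=\Big(\prod_k\Rot\big(c_ke^{ik\varphi_1}/n\big)\Big)^n
\]
belong to $G$ by \eqref{harmonic}, and converge pointwise to $\Rot(p)$ by \eqref{prod}. By dominated convergence, $\|P_ne_1-\N_1\|<\eps$ for large $n$.
\end{proof}

\subsection{Fast rotations}
Fix $R\in G$ and a factorization \eqref{word}. For $0<\tau<T$, divide $[T-\tau,T]$ into consecutive intervals $I_1,\dots,I_n$ of length $\tau/n$, and put
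\begin{equation}\label{pulse}
\bv^\tau=0\ \text{ on }[0,T-\tau),\qquad \bv^\tau=-\frac n\tau\,a_j\ \text{ on }I_j .
\end{equation}
This control has the form \eqref{control}, and the number
\[
\Lambda:=\int_0^T\|\bv^\tau_x\|\,dt=\sum_{j=1}^n\|(a_j)_x\|
\]
does not depend on $\tau$.

\begin{lem}\label{fast}
Let $\M$ be the solution of \eqref{llg} with $\bv=\bv^\tau$. Then
\[
\|\M(T)-R\,\M(T-\tau)\|\le C\sqrt\tau ,
\]
where $C$ does not depend on $\tau$.
\end{lem}

\begin{proof}
Put $Y=1+\|\M_x\|^2$ and $\kappa=2\mu_2/(\mu_1^2+\mu_2^2)$. By \eqref{ident}, an integration by parts, and the identity $(\M_x\times\bv)\cdot\M_x=0$,
\begin{equation}\label{energy}
\begin{aligned}
-2\lb F(\M)+\M\times\bv,\M_{xx}\rb
&=-\kappa\|F(\M)\|^2+2\lb\M\times\bv_x,\M_x\rb\\
&\le-\kappa\|F(\M)\|^2+\|\bv_x\|\,Y .
\end{aligned}
\end{equation}
The left side is $Y'$. Multiplying by $\exp(-\int_0^t\|\bv_x\|\,ds)$, which is at least $e^{-\Lambda}$, and integrating, we get
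\begin{equation}\label{diss}
\kappa\int_0^T\|F(\M)\|^2\,dt\le e^\Lambda\,Y(0).
\end{equation}

Let $U(t,x)\in SO(3)$ solve $U_t=-\hat\bv\,U$ with $U(T-\tau)=\mathrm{Id}$. Across $I_j$, the matrix $U$ is multiplied on the left by $\Rot(a_j)$, so $U(T)=R$. Since $\M\times\bv=-\hat\bv\M$ and $(U^{-1})_t=U^{-1}\hat\bv$, we have
\[
(U^{-1}\M)_t=U^{-1}F(\M).
\]
By the Cauchy--Schwarz inequality and \eqref{diss},
\[
\|R^{-1}\M(T)-\M(T-\tau)\|\le\int_{T-\tau}^T\|F(\M)\|\,dt\le\big(\tau\,e^\Lambda\,Y(0)/\kappa\big)^{1/2}.
\]
This is the claim, because $R$ is an isometry.
\end{proof}

\subsection{$\Ll$-approximate controllability}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\overline\M$ be the solution of \eqref{llg} with $\bv=0$. By Lemma \ref{rot}, choose $R\in G$ with $\|R\,\overline\M(T)-\M_1\|<\eps$. Let $\M^\tau$ be the solution with the control \eqref{pulse}. By uniqueness, $\M^\tau(T-\tau)=\overline\M(T-\tau)$. Lemma \ref{fast} now gives
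\[
\|\M^\tau(T)-R\,\overline\M(T)\|\le C\sqrt\tau+\|\overline\M(T-\tau)-\overline\M(T)\|\longrightarrow0\quad\text{as }\tau\to0 .
\]
Hence $\|\M^\tau(T)-\M_1\|<\eps$ for small $\tau$.
\end{proof}

\section{Support theorem for the stochastic LLGEs}

We insert the control \eqref{pulse} by a change of measure, and repeat the proof of Lemma \ref{fast} in mean square. The constants $c$ and $C$ below do not depend on $\tau$.

\begin{proof}[Proof of Theorem \ref{support}]
\emph{Step 1: choice of the rotation.}
The set $\HS$ is separable for the $\Ll$ distance. Hence there is a deterministic $\N\in\HS$ with
\[
p:=\PP\big(\|\M(T)-\N\|<\eps/3\big)>0 .
\]
Let $A_\tau=\{\|\M(T-\tau)-\N\|<\eps/3\}$. Path continuity and Fatou's lemma give $\liminf_{\tau\to0}\PP(A_\tau)\ge p$. By Lemma \ref{rot}, choose $R\in G$ with $\|R\N-\M_1\|<\eps/3$. Write the corresponding control \eqref{pulse} as $\bv^\tau=\sum_jv_j^\tau h_j$, with $v_j^\tau=0$ for $j>3$.

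\emph{Step 2: change of measure.}
The functions $v_j^\tau$ are bounded and deterministic. By Girsanov's theorem,
\[
d\QQ_\tau=\exp\Big(\sum_j\int_0^Tv_j^\tau\,d\beta_j-\frac12\sum_j\int_0^T|v_j^\tau|^2dt\Big)\,d\PP
\]
defines a probability measure equivalent to $\PP$, under which the processes $W_j(t)=\beta_j(t)-\int_0^tv_j^\tau ds$ are independent Brownian motions. The control vanishes before time $T-\tau$, so $\QQ_\tau=\PP$ on $\mathcal F_{T-\tau}$. Equation \eqref{ito} becomes
\[
d\M=\Big(F(\M)+\M\times\bv^\tau+\frac12\sum_jB_j^2\M\Big)dt+\sum_jB_j\M\,dW_j .
\]

\emph{Step 3: the energy inequality.}
Apply to $Y=1+\|\M_x\|^2$ the It\^o formula for the squared norm in the triple $D(\A)\subset\Hh\subset\Ll$; see \cite{Par}. (It follows from the finite-dimensional formula by projecting on the first $K$ eigenfunctions and letting $K\to\infty$.) The drift of $Y$ is the left side of \eqref{energy} plus
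\[
\sum_j\Big(\lb(B_j^2\M)_x,\M_x\rb+\|(B_j\M)_x\|^2\Big).
\]
This sum is at most $cY$, since each $B_j$ is bounded on $\Hh$ and $\|\M\|^2=2\pi$. With $\rho(t)=\exp(-ct-\int_0^t\|\bv^\tau_x\|\,ds)$, we obtain
\[
\rho(t)Y(t)+\kappa\int_0^t\rho\,\|F(\M)\|^2ds\le Y(0)+L(t),
\]
where $L$ is a continuous local $\QQ_\tau$-martingale with $L(0)=0$. The right side is a nonnegative local martingale, so its expectation is at most $Y(0)$. Therefore
\begin{equation}\label{sdiss}
\kappa\,\EE^{\QQ_\tau}\int_0^T\|F(\M)\|^2dt\le e^{\Lambda+cT}\,Y(0).
\end{equation}

\emph{Step 4: conclusion.}
The matrix $U$ from Lemma \ref{fast} is deterministic and Lipschitz in time, so the product rule gives
\[
R^{-1}\M(T)-\M(T-\tau)=\int_{T-\tau}^TU^{-1}\Big(F(\M)+\frac12\sum_jB_j^2\M\Big)dt+\sum_j\int_{T-\tau}^TU^{-1}B_j\M\,dW_j .
\]
Here $|B_j\M|\le1$ and $|B_j^2\M|\le1$. The Cauchy--Schwarz inequality, \eqref{sdiss} and the It\^o isometry yield
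\[
\EE^{\QQ_\tau}\|\M(T)-R\,\M(T-\tau)\|^2\le C\tau .
\]
On $A_\tau$ we have $\|R\,\M(T-\tau)-\M_1\|<2\eps/3$, and $A_\tau\in\mathcal F_{T-\tau}$. By Chebyshev's inequality,
\[
\QQ_\tau\big(\|\M(T)-\M_1\|<\eps\big)\ge\PP(A_\tau)-9C\tau/\eps^2 .
\]
The right side is positive for small $\tau$. Since $\QQ_\tau$ and $\PP$ are equivalent, the theorem follows.
\end{proof}

\appendix

\section{Existence and uniqueness}\label{app:wp}

We recall the classical Faedo--Galerkin argument; compare \cite{AlS,BGJ,BMM}. Let $\Pi_K$ be the orthogonal projection of $\Ll$ onto $S_K=\operatorname{span}\{\varphi_ke_j:k\le K,\ j=1,2,3\}$. The Galerkin approximation of \eqref{llg} is
\begin{equation}\label{gal}
\m_t=\Pi_K\big(F(\m)+\m\times\bv\big),\qquad \m(t)\in S_K .
\end{equation}

\begin{proof}[Proof of Proposition \ref{wp}]
Solve \eqref{gal} with $\m(0)=\Pi_K\M_0$. Testing with $\m$ shows that $\|\m\|$ is constant. Testing with $-\m_{xx}$ gives
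\[
\frac d{dt}\|\m_x\|^2+2\mu_2\|\m\times\m_{xx}\|^2=2\lb\bv,\m\times\m_{xx}\rb\le\mu_2\|\m\times\m_{xx}\|^2+\mu_2^{-1}\|\bv\|^2 .
\]
Hence, uniformly in $K$, the map $\m$ is bounded in $L^\infty(0,T;\Hh)\cap H^1(0,T;\Ll)$, and $\m\times\m_x$ is bounded in $L^2(0,T;\Hh_0)$. Along a subsequence, $\m\to\M$ weakly-$*$ in the first space and, by the Arzel\`a--Ascoli theorem, uniformly. Then $\m\times\m_x\rightharpoonup J=\M\times\M_x$ in the second space. In the limit, $\M(0)=\M_0$ and
\[
\M_t=\mu_1J_x-\mu_2\M\times J_x+\M\times\bv .
\]
Since $\M\cdot J_x=(\M\cdot J)_x-\M_x\cdot J=0$, we have $\M\cdot\M_t=0$, and so $|\M|=1$. By \eqref{reg}, $\M$ is a solution.

For $|\M|=1$ we can write $F(\M)=\mu_1(\M\times\M_x)_x+\mu_2(\M_{xx}+|\M_x|^2\M)$. Let $\M,\N$ be two solutions with the same data. Put $u=\M-\N$ and $g=\|\M_x\|_{L^\infty}+\|\N_x\|_{L^\infty}$, so that $g\in L^2(0,T)$. Testing the difference of the equations with $u$ gives
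\[
\frac12\frac d{dt}\|u\|^2+\mu_2\|u_x\|^2\le(|\mu_1|+\mu_2)\,g\,\|u\|\,\|u_x\|+\mu_2\,g^2\|u\|^2 .
\]
The inequalities of Young and Gronwall imply $u=0$.
\end{proof}

\section{Obstructions to controllability}\label{app:obs}

This appendix justifies the remarks in the introduction. It is not used in the proofs of Theorems \ref{main} and \ref{support}.

\subsection{Galerkin approximations}
Theorem 1.2 of \cite{BHM} asserts that any two points of $S_K$ can be joined by a controlled Galerkin trajectory in any time $T$. Theorem 1.5 there asserts that the stochastic Galerkin system reaches every ball from every point with positive probability. In both systems the vector fields are polynomial and vanish at $\m=0$. A solution starting at $0$ therefore stays there, and both assertions fail.

Since \eqref{gal} conserves $\|\m\|$, one might restrict the first assertion to a sphere $\|\m\|=r>0$. For $K\ge1$ and controls \eqref{control}, it still fails for small $T$. Indeed, $2\varphi_1\varphi_k=\varphi_{k+1}+\varphi_{|k-1|}$, so $(\mathrm{Id}-\Pi_K)(\m\times\bv)$ is a vector multiple of $\varphi_{K+1}$. It vanishes at $x_*=\pi/(K+1)$, and hence
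\[
\m_t(t,x_*)=\big(\Pi_KF(\m)\big)(t,x_*)+\m(t,x_*)\times\bv(t,x_*).
\]
The last term is orthogonal to $\m(t,x_*)$. The other term on the right is bounded on the sphere by a constant $C$ independent of the control. Thus $|\m(T,x_*)|\le|\m(0,x_*)|+CT$. Starting from a multiple of $(\varphi_1-\varphi_1(x_*))e_1$ of norm $r$, one cannot reach the constant state $re_1/\sqrt{2\pi}$ if $CT<r/\sqrt{2\pi}$.

\subsection{Reflection symmetry}
For $D\in SO(3)$, put $(\Sigma_D\M)(x)=D\,\M(2\pi-x)$. If $\Sigma_D$ fixes $\M_0$ and every $\bv(t)$, then by uniqueness it fixes every $\M(t)$. Its fixed set is closed in $\Ll$ and omits each $\M_1\in\HS$ with $\M_1(0)\ne D\,\M_1(2\pi)$. So approximate controllability fails whenever some $\Sigma_D$ fixes all the forced modes: take for $\M_0$ a constant unit vector on the axis of $D$.

\emph{The profile $\cos x$.} If $\cos x$ replaces $\varphi_1$ in \eqref{control}, this obstruction applies with $D=\mathrm{Id}$. Suppose, however, that $\M_0$ and $\M_1$ are symmetric about $\pi$. Then so is $\overline\M(T)$, and Lemma \ref{rot} is needed only for symmetric states. For these the function $b$ in its proof can be taken symmetric. It then suffices to approximate $b$ on $[0,\pi]$, where $\cos x$ is injective. The rest of Section \ref{sec:control} is unchanged, so Theorem \ref{main} holds for such data.

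\emph{Two modes.} Suppose that only $\varphi_ke_i$ and $\varphi_le_j$ are forced. If $i=j$, the constant state $e_i$ is stationary for every control. If $i\ne j$, let $D\in SO(3)$ be the diagonal matrix with $De_i=(-1)^ke_i$ and $De_j=(-1)^le_j$. Since $\varphi_k(2\pi-x)=(-1)^k\varphi_k(x)$, the map $\Sigma_D$ fixes both modes. In either case the system is not approximately controllable.

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AB} F. Alouges and K. Beauchard, \emph{Magnetization switching on small ferromagnetic ellipsoidal samples}, ESAIM Control Optim. Calc. Var. 15 (2009), 676--711.

\bibitem{AlS} F. Alouges and A. Soyeur, \emph{On global weak solutions for Landau--Lifshitz equations: existence and nonuniqueness}, Nonlinear Anal. 18 (1992), 1071--1084.

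\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon, \emph{Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations}, Comm. Math. Phys. 296 (2010), 525--557.

\bibitem{BHM} M. Biswas, E. Hausenblas and D. Mukherjee, \emph{Landau--Lifshitz--Gilbert equations: controllability by low modes forcing for deterministic version and support theorems for stochastic version}, arXiv:2211.04204 (2022).

\bibitem{BGJ} Z. Brze\'zniak, B. Goldys and T. Jegaraj, \emph{Large deviations and transitions between equilibria for stochastic Landau--Lifshitz--Gilbert equation}, Arch. Ration. Mech. Anal. 226 (2017), 497--558.

\bibitem{BMM} Z. Brze\'zniak, U. Manna and D. Mukherjee, \emph{Wong--Zakai approximation for the stochastic Landau--Lifshitz--Gilbert equations}, J. Differential Equations 267 (2019), 776--825.

\bibitem{CLT} G. Carbou, S. Labb\'e and E. Tr\'elat, \emph{Control of travelling walls in a ferromagnetic nanowire}, Discrete Contin. Dyn. Syst. Ser. S 1 (2008), 51--59.

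\bibitem{CX} J.-M. Coron and S. Xiang, \emph{Global controllability to harmonic maps of the heat flow from a circle to a sphere}, arXiv:2402.08990 (2024).

\bibitem{DN} A. Duca and V. Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103 (2021).

\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018); arXiv:1706.01997.

\bibitem{GLT} B. Goldys, K.-N. Le and T. Tran, \emph{A finite element approximation for the stochastic Landau--Lifshitz--Gilbert equation}, J. Differential Equations 260 (2016), 937--970.

\bibitem{JT} C. Jiao and H. M. Tai, \emph{Local exact controllability of Landau--Lifshitz--Gilbert equation}, arXiv:2606.18980 (2026).

\bibitem{LK} J.-S. Li and N. Khaneja, \emph{Control of inhomogeneous quantum ensembles}, Phys. Rev. A 73 (2006), 030302.

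\bibitem{MFH} D. Mukherjee, K. Fahim and E. Hausenblas, \emph{Sphere constraints and harmonic map flow: controllability and reachability by low-mode forcing}, arXiv:2607.05687 (2026).

\bibitem{Par} E. Pardoux, \emph{Stochastic partial differential equations and filtering of diffusion processes}, Stochastics 3 (1979), 127--167.

\bibitem{PZ} S. Peszat and J. Zabczyk, \emph{Strong Feller property and irreducibility for diffusions on Hilbert spaces}, Ann. Probab. 23 (1995), 157--173.

\bibitem{PK} B. Pryor and N. Khaneja, \emph{Fourier synthesis methods for control of inhomogeneous quantum systems}, arXiv:0705.2566 (2007).

\end{thebibliography}

\end{document}
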